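# CONVERGENCE OF NON-CONSERVATIVE SINKHORN: A SHORT PROOF THROUGH THE SINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NC-Sinkhorn (Acharya et al., 2026) solves entropic transport problems in which each edge loses part of its load. Its convergence theorem was deduced from the Csiszár–Bregman theorem on alternating projections. We give a direct proof in three short steps, based on the problem's *sink* column. A weighted geometric mean of the sink entries never decreases and never exceeds one. This forces the row errors to vanish and keeps every sink entry away from zero. The errors can then be absorbed into the sink, which gives a feasible plan near the iterate, and the optimum is at least as near. The proof needs no projection theorem, duality or subsequence. It ends in an explicit error bound, from which a geometric rate follows.

## 1 INTRODUCTION

In non-conservative optimal transport (NC-OT), only a fraction $m_{ij}$ of the mass placed on edge $(i,j)$ arrives, and the arrivals must be proportional to a prescribed target (Kováčová et al., 2025). Acharya et al. (2026) study a discrete entropic version with a sink for mass that is never sent. Their algorithm, NC-Sinkhorn, alternates a row rescaling with a coupled column solve. Their main theorem (Theorem 1) says that exact column solves make the iterates converge to the unique optimum.

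**Challenges.** For scaling algorithms it is usually easy to show that the constraint errors vanish. The work lies in deducing that the plans converge and that their limit is optimal. The classical argument does this indirectly, by studying cluster points.

In NC-OT that analysis can be replaced by a subtraction, because the sink appears in the row constraints and in no column constraint. This note contributes:

- A *self-contained proof* of the convergence theorem with no added hypothesis (Theorem 1). The whole argument is in Appendix A.1.
- A *rate governed by the sink*: asymptotically, each iteration removes at least a fraction $\theta$ of the remaining divergence, where $\theta$ is the smallest share of its mass that any source sends to the sink at the optimum (Theorem 2).

### 1.1 RELATED WORK

Acharya et al. (2026) identify their two updates as I-projections and invoke Bregman (1967) and Csiszár (1975). Kováčová et al. (2025, Proposition 5.1) also obtain convergence of a scaling iteration for their formulation. The simplest complete earlier proof we know is that of Csiszár (1975, Theorem 3.2), also presented by Csiszár & Shields (2004, Section 5). It is more general than ours, since it treats arbitrary linear constraints. Our proof shares its telescoping of a monotone quantity and removes its entire limiting argument (Table 1).

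Table 1: The classical proof and the present one.

| Task | Csiszár's argument | This note |
|---|---|---|
| Errors vanish | Pythagorean identity for each projection, then Pinsker's inequality | Monotonicity of the sink column's geometric mean |
| Plans converge to the optimum | Extract a cluster point, show it is feasible, show it is optimal, return to the full sequence | Subtract the errors from the sink |
| Bound on the distance to the optimum | None | Inequality (6) |

Several ingredients are borrowed. Monotone products of scaling factors go back to Sinkhorn & Knopp (1967), and our progress estimate is a form of the one in Altschuler et al. (2017). That rescaling the reference measure leaves the optimum unchanged is classical (Csiszár, 1975). Rounding an iterate to a feasible plan appears in Altschuler et al. (2017) and, with slack variables, in Nguyen et al. (2023). What we add is that in NC-OT the usual potential can be read off the sink column. It therefore protects exactly the entries needed for rounding, and rounding alone finishes the proof.

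Geometric convergence is not new. It is known for Bregman projections onto affine sets under regularity assumptions (Kostic & Salzo, 2021; Eckstein & Lakhal, 2025), and the arXiv version of Acharya et al. (2026) proves it for a safeguarded Newton variant. Theorem 2 expresses a rate in terms of the sink. Its proof combines descent with an error bound, in the manner of Luo & Tseng (1993).

## 2 BACKGROUND

**Non-conservative optimal transport.** Let $\mu\in\mathbb R_+^N$ and $\nu\in\mathbb R_+^M$ be probability vectors, and let $m_{ij}\in[0,1]$. A *plan* is a nonnegative matrix with rows $i=1,\dots,N$ and columns $j=0,\dots,M$. Column $0$ is the sink, and we set $m_{i0}:=0$. Sums $\sum_{ij}$ include the sink. Write $|\pi|:=\sum_{ij}\pi_{ij}$ and $S(\pi):=\sum_{ij}m_{ij}\pi_{ij}$, and let $\|\cdot\|$ be the entrywise Euclidean norm. A plan is *feasible* if it belongs to both

$$
\mathcal R:=\Big\{\pi\ge0:\sum_{j=0}^M\pi_{ij}=\mu_i\ \ \forall i\Big\},\qquad
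\mathcal C:=\Big\{\pi\ge0:\sum_i m_{ij}\pi_{ij}=\nu_jS(\pi)\ \ \forall j\ge1\Big\}. \tag{1}
$$

**Entropic regularization.** Given real costs $c_{ij}$ and $\varepsilon>0$, put $K_{ij}:=e^{-c_{ij}/\varepsilon}>0$ for $j=0,\dots,M$. Let $\kappa(a,b):=a\log(a/b)-a+b$, with $\kappa(0,b):=b$. For vectors or matrices, $\mathrm{KL}(p\|q)$ is the sum of $\kappa$ over corresponding entries. The entropic NC-OT problem is

$$
\min_{\pi\in\mathcal R\cap\mathcal C}\ \mathrm{KL}(\pi\|K). \tag{2}
$$

A minimizer exists: the objective is continuous, and the feasible set is compact and contains the plan that sends everything to the sink.

## 3 NC-SINKHORN: CONVERGENCE THROUGH THE SINK

We recall the iteration and then state the results.

### 3.1 THE ITERATION

Starting from $u^0=\mathbf 1$ and $\ell^0=0$, NC-Sinkhorn produces plans

$$
\pi^t_{ij}=u_i^t\,K_{ij}\,e^{m_{ij}\ell_j^t},\qquad \ell_0^t:=0. \tag{3}
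$$

Let $r^t$ be the vector of row sums of $\pi^t$. One iteration consists of two updates.

1. **Row update.** Rescale the rows so that their sums equal $\mu$:
$$
u_i^{t+1}=u_i^t\,\mu_i/r_i^t. \tag{4}
$$
2. **Column update.** Keeping $u^{t+1}$ fixed, find $\ell^{t+1}$ such that
$$
\pi^{t+1}\in\mathcal C,\qquad \sum_{j=1}^M\nu_j\ell_j^{t+1}=0. \tag{5}
$$

The inner Newton loop of Acharya et al. solves system (5), whose second equation they call *dual consistency*. A source with $\mu_i=0$ has a zero row in every feasible plan, and the algorithm sets its scaling to zero. We delete such sources, so from now on every $\mu_i$ is positive.

### 3.2 CONVERGENCE

**Theorem 1** (Convergence of NC-Sinkhorn; Acharya et al., 2026). *If every column update solves (5) exactly, then problem (2) has a unique minimizer $\pi^\star$, and $\pi^t\to\pi^\star$.*

The proof (Appendix A.1) shows that $r^t\to\mu$ and that the sink entries stay above an explicit constant $\sigma>0$. As soon as $\|\mu-r^t\|\le\sigma$, the sink can absorb the row errors, and this gives

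$$
\tfrac12\|\pi^\star-\pi^t\|^2\ \le\ \mathrm{KL}(\pi^\star\|\pi^t)\ \le\ \|\mu-r^t\|^2/\sigma. \tag{6}
$$

The same comparison yields a rate.

**Theorem 2** (Rate from the sink). *In the setting of Theorem 1, let $E_t:=\mathrm{KL}(\pi^\star\|\pi^t)$ and $\theta:=\min_i\pi^\star_{i0}/\mu_i$. Then $\theta>0$ and $E_{t+1}\le(1-\theta+o(1))E_t$ as $t\to\infty$ (proof in Appendix A.2).*

**Scope.** Theorem 1 has the hypotheses and conclusion of the original theorem. Two variants are covered separately, and neither is needed for its proof. For degenerate data, (5) may have no finite solution even though the I-projection onto $\mathcal C$ exists. Appendix A.3 checks that the proof applies to those projections as well. Appendix A.4 treats the model with the sink removed.

## 4 CONCLUSION

A single potential on the sink column shows both that the row errors vanish and that the sink has room to absorb them. Convergence of NC-Sinkhorn then follows by comparing the optimum with one explicit feasible plan.

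**Limitations and future work.** Like the original theorem, ours assumes exact column solves. The constants $\sigma$ and $\theta$ can be exponentially small in $1/\varepsilon$, so the bounds are weak when the sink is expensive. We do not determine the true dependence of the rate on $\varepsilon$.

## A PROOFS AND THEORETICAL DETAILS

### A.1 PROOF OF THEOREM 1: ABSORBING THE ERROR IN THE SINK

We use two scalar bounds, for $a\ge0$ and $b>0$:

$$
\kappa(a,b)\le(a-b)^2/b,\qquad\text{and}\qquad \kappa(a,b)\ge\tfrac12(a-b)^2\ \text{ if }a,b\le1. \tag{7}
$$

The first follows from $\log x\le x-1$. The second holds because $\kappa(\cdot,b)$ and its derivative vanish at $b$, while its second derivative is $1/a\ge1$.

**Theorem 1** (restated). *If every column update solves (5) exactly, then problem (2) has a unique minimizer $\pi^\star$, and $\pi^t\to\pi^\star$.*

*Proof.* For every $p\in\mathcal C$ and $t\ge0$, dual consistency gives

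$$
\sum_{ij}p_{ij}m_{ij}\ell_j^t=S(p)\sum_{j=1}^M\nu_j\ell_j^t=0. \tag{8}
$$

From now on $t\ge1$, so $\pi^t\in\mathcal C$.

**Step 1: The mass is at most one.** The plan just before the column update that produced $\pi^t$ has row sums $\mu$, hence mass one. By $e^x\ge1+x$ and (8) with $p=\pi^t$,

$$
1=\sum_{ij}\pi^t_{ij}\,e^{m_{ij}(\ell_j^{t-1}-\ell_j^t)}\ \ge\ |\pi^t|.
$$

**Step 2: The errors vanish and the sink does not drain.** Let $\Psi_t:=\sum_i\mu_i\log(1/\pi^t_{i0})$. Every summand is nonnegative by Step 1. Since $\pi^{t+1}_{i0}=\pi^t_{i0}\,\mu_i/r_i^t$, Step 1 and (7) give

$$
\Psi_t-\Psi_{t+1}=\sum_i\mu_i\log\frac{\mu_i}{r_i^t}=\mathrm{KL}(\mu\|r^t)+1-|\pi^t|\ \ge\ \tfrac12\|\mu-r^t\|^2. \tag{9}
$$

The squared errors are therefore summable, so $r^t\to\mu$. Also, each summand of $\Psi_t$ is at most $\Psi_1$, so

$$
\pi^t_{i0}\ \ge\ \sigma:=\exp\big(-\Psi_1/\min_k\mu_k\big)>0.
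$$

**Step 3: The sink absorbs the errors.** Let $\pi^\star$ be any minimizer of (2). For feasible $p$, (3) and (8) give

$$
\mathrm{KL}(p\|\pi^t)-\mathrm{KL}(p\|K)=|\pi^t|-|K|-\sum_i\mu_i\log u_i^t. \tag{10}
$$

The right side does not depend on $p$, so $\pi^\star$ also minimizes $\mathrm{KL}(\cdot\|\pi^t)$ among feasible plans.

Form $z^t$ from $\pi^t$ by adding $\mu_i-r_i^t$ to the sink entry of each row $i$. This makes the row sums equal to $\mu$ and leaves the column equations untouched. For large $t$ we have $\|\mu-r^t\|\le\sigma$, so $z^t$ is nonnegative and hence feasible. By (7),

$$
\tfrac12\|\pi^\star-\pi^t\|^2\le\mathrm{KL}(\pi^\star\|\pi^t)\le\mathrm{KL}(z^t\|\pi^t)\le\frac{\|\mu-r^t\|^2}{\sigma}\longrightarrow0. \tag{11}
$$

Thus $\pi^t\to\pi^\star$. A sequence has only one limit, so the minimizer is unique. $\square$

The plans between the two updates have entries $\pi^t_{ij}\,\mu_i/r_i^t$, so they also converge to $\pi^\star$.

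### A.2 PROOF OF THEOREM 2: THE RATE

*Proof.* Since $\pi^\star_{i0}\ge\sigma$, we have $\theta>0$. Applying (10) with $p=\pi^\star$ at times $t$ and $t+1$, and then Step 1, gives

$$
E_t-E_{t+1}=\mathrm{KL}(\mu\|r^t)+1-|\pi^{t+1}|\ \ge\ \mathrm{KL}(\mu\|r^t).
$$

For $a,b>0$, Taylor's formula gives $\kappa(a,b)=(a-b)^2/(2w)$ for some $w$ between $a$ and $b$. Both $z^t_{i0}$ and $\pi^t_{i0}$ tend to $\pi^\star_{i0}\ge\theta\mu_i$, and $r_i^t\to\mu_i$. Hence, by (11),

$$
E_t\le\mathrm{KL}(z^t\|\pi^t)\le(1+o(1))\sum_i\frac{(\mu_i-r_i^t)^2}{2\theta\mu_i}=\frac{1+o(1)}{\theta}\,\mathrm{KL}(\mu\|r^t).
$$

Together the two displays give $E_t-E_{t+1}\ge(\theta-o(1))E_t$. $\square$

### A.3 EXACT PROJECTIONS WITHOUT A FINITE ROOT

System (5) has no solution if, for example, $\nu_j=0$ while column $j$ of $m$ is nonzero. For arbitrary data one can instead start from $\pi^0=K$ and define

$$
y^t_{ij}:=\pi^t_{ij}\,\mu_i/r_i^t,\qquad \pi^{t+1}:=\arg\min_{x\in\mathcal C}\mathrm{KL}(x\|y^t).
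$$

The minimizer exists and is unique by coercivity and strict convexity. This agrees with Section 3.1 when (5) is solvable, since (8) then makes $\mathrm{KL}(p\|y^t)-\mathrm{KL}(p\|\pi^{t+1})$ constant over $p\in\mathcal C$.

**Proposition 3** (Degenerate data). *The conclusion of Theorem 1 holds for this sequence.*

*Proof.* Let $\Omega$ be the set of entries on which some plan in $\mathcal C$ is positive. It contains the sink column. Since $\mathcal C$ is closed under addition, some $q\in\mathcal C$ is positive on all of $\Omega$.

Suppose $\pi^t$, and hence $y^t$, is positive on $\Omega$. Then so is $\pi^{t+1}$, for otherwise $\tau\mapsto\mathrm{KL}(\pi^{t+1}+\tau q\|y^t)$ would have right derivative $-\infty$ at $0$. By induction every iterate is positive on $\Omega$. For any $p\in\mathcal C$ we therefore have $\pi^{t+1}+\tau p\in\mathcal C$ when $|\tau|$ is small. Differentiating the objective at $\tau=0$ gives

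$$
\sum_{(i,j)\in\Omega}p_{ij}\log\big(\pi^{t+1}_{ij}/y^t_{ij}\big)=0.
$$

Three choices of $p$ recover the facts used in Appendix A.1.

- Taking $p=\pi^{t+1}$ and using $\log x\ge1-1/x$ gives $|\pi^{t+1}|\le|y^t|=1$, which is Step 1.
- Taking the unit mass at $(i,0)$ gives $\pi^{t+1}_{i0}=\pi^t_{i0}\,\mu_i/r_i^t$, as Step 2 requires.
- Taking $p$ feasible and summing over iterations gives (10), with $u_i^t:=\prod_{k<t}\mu_i/r_i^k$.

Outside $\Omega$, all feasible plans and all $\pi^t$ with $t\ge1$ vanish, so those entries contribute nothing to (11). Steps 2 and 3 now apply unchanged. $\square$

### A.4 THE MODEL WITHOUT A SINK

Remove column $0$ from all definitions. Assume that no column of $m$ is zero, which the Newton step of Acharya et al. requires because it divides by $\sum_i m_{ij}^2\pi_{ij}$.

**Proposition 4** (No sink). *Theorem 1 also holds in this model.*

*Proof.* The positive plan $\pi^1$ lies in $\mathcal C$, so every $\nu_j$ is positive. Let $w$ be the probability vector with $w_j\propto\nu_j/\sum_i\mu_im_{ij}$, and put $q_{ij}:=\mu_iw_j$, as in Kováčová et al. (2025, Remark 3.2). This plan is positive, its row sums are $\mu$, and $\sum_im_{ij}q_{ij}\propto\nu_j$. It is therefore feasible, and (2) has a minimizer.

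Step 1 and identity (10) are unchanged. In Step 2, use $\Psi_t:=\sum_{ij}q_{ij}\log(1/\pi^t_{ij})$. By (8) this equals a constant minus $\sum_i\mu_i\log u_i^t$, so (9) still holds. Hence $r^t\to\mu$, and now all entries of $\pi^t$ stay above some $\sigma>0$.

For Step 3, write the equations in (1) as $A\pi=b$ and let $A^+$ be the pseudoinverse of $A$. Set $z^t:=\pi^t+A^+(b-A\pi^t)$. Since $b=Aq$, we have $Az^t=b$. Since $\pi^t\in\mathcal C$, we also have $\|z^t-\pi^t\|\le\|A^+\|\,\|\mu-r^t\|\to0$. Thus $z^t$ is feasible for large $t$, and (11) holds with its last bound multiplied by $\|A^+\|^2$. $\square$
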